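\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cm}{\mathcal{M}}
\DeclareMathOperator{\dom}{dom}

\title{Envelopes of fixed points in the family of convex representations
of a maximal monotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among the convex representations of a maximal monotone operator there are
fixed points of the conjugation. We ask how many of them are needed to
recover the smallest and the biggest representation as a pointwise minimum
and maximum. Two suffice on the line, and finitely many suffice for Lipschitz,
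strongly monotone operators on $\R^n$. We prove that for $n\geq2$ no finite
number suffices for the generic operator, or for the generic subdifferential.
For these operators a finite family approximates the Fitzpatrick function no
better than a single fixed point does: the best factor is $2$ in both cases.
\\
\\
2020 Mathematics Subject Classification: 47H05, 52A41, 05C15
\\
\\
{\sc keywords:} maximal monotone operators, conjugation, additive
enlargements, chromatic number
\end{abstract}

\section{Introduction}

Throughout, $X$ is a real Banach space and $Z=X\times X^*$. For $z=(x,x^*)$
and $w=(y,y^*)$ put
\[ \pi(z):=\la x,x^*\ra,\qquad \Phi(z,w):=\la x,y^*\ra+\la y,x^*\ra, \]
so that $\pi(z-w)=\pi(z)+\pi(w)-\Phi(z,w)$. We regard operators from $X$ to
$X^*$ as subsets of $Z$. Thus $T$ is \emph{monotone} when $\pi(z-w)\geq0$
for all $z,w\in T$. In what follows $T$ is always maximal monotone.

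The \emph{convex representations} of $T$ are the lower semicontinuous convex
functions $h\geq\pi$ on $Z$ which agree with $\pi$ on $T$. Their family
$\ch(T)$ has a smallest member $\varphi_T$, the Fitzpatrick function, and a
biggest member $\sigma_T$, the closed convex hull of $\pi+\delta_T$, where
$\delta_T$ is the indicator function of $T$ \cite{fitz,bs02}. We write
\begin{equation}\label{eq:gap}
 e_T(z):=\varphi_T(z)-\pi(z)=\sup_{w\in T}\,-\pi(z-w).
\end{equation}
This gap vanishes exactly on $T$. The conjugation
\[ \J h(z):=\sup_{w\in Z}\;\Phi(z,w)-h(w) \]
reverses the order, maps $\ch(T)$ into itself, and satisfies
$\J\sigma_T=\varphi_T$, $\J^2h\leq h$ and $\J^3=\J$. If $X$ is reflexive,
$\J^2$ is the identity on $\ch(T)$. Define
\[ \ch_a(T):=\{h\in\ch(T)\,|\,h\geq\J h\},\qquad
   \cf(T):=\{g\in\ch(T)\,|\,g=\J g\}. \]
Then $\sigma_T\in\ch_a(T)$. The condition $h\geq\J h$ means that
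$h(z)+h(w)\geq\Phi(z,w)$ for all $z,w$, or equivalently that $h$ is
\emph{additive}:
\begin{equation}\label{eq:add}
 (h-\pi)(z)+(h-\pi)(w)\geq-\pi(z-w)\qquad\forall z,w\in Z.
\end{equation}

Svaiter \cite[Proposition 2.2 and Theorem 2.4]{sv03} proved that \emph{every
$h\in\ch_a(T)$ majorizes some $g\in\cf(T)$}. Other existence proofs are in
\cite{penot,ghoussoub,ms}, and formulas for a fixed point in reflexive spaces
are in \cite{pz,bw}. Bauschke, Wang and Yao \cite{bwy} showed that the
identity of $\R$ has infinitely many fixed points. Burachik,
Mart\'{\i}nez-Legaz, Rezaie and Th\'era \cite{bmrt} constructed additive
enlargements from arbitrary representations, and Armeniakos and Daniilidis
\cite{ad} studied the operators with only one representation.

Our concern is what the fixed points can do jointly. It follows easily from
Svaiter's theorem that $\varphi_T$ is their pointwise minimum and that, in
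reflexive spaces, $\sigma_T$ is their supremum. \emph{How many fixed points
does this take?} In the language of \cite[Section 3]{sv03}, the biggest
enlargement $T^\ve$ is in general not additive, and we are asking into how
many additive enlargements it can be split. As far as we know, this question
has not been considered.

In Section 2 we identify the number needed for $\varphi_T$ with the chromatic
number of a graph. It is at most $2$ on the line. For Lipschitz, strongly
monotone operators on $\R^n$ it lies between two partition numbers of the
sphere, of the kind met in Borsuk's problem. Moreover, for every $T$ there is
one fixed point $g$ with $g-\pi\leq2e_T$.

These facts suggest a bound depending only on the dimension, at least if a
small error is allowed. The aim of this paper is to prove that there is none.
Consider the following properties of $T$.
\begin{itemize}
\item[(A)] $\sigma_T$ is not the maximum of finitely many members of $\cf(T)$.
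\item[(B)] If $g_1,\dots,g_N\in\cf(T)$, $c\geq1$ and
 $\min_r g_r-\pi\leq c\,e_T$ on $Z$, then $c\geq2$.
\end{itemize}
Our main result, Theorem \ref{th:main}, says that operators with both
properties exist as soon as $\dim X\geq2$, and that on $\R^n$ they are
generic, even among subdifferentials. The obstruction is the shift graph of
Erd\H{o}s and Hajnal \cite{eh}, in which a pair $i<j$ is adjacent to the pairs
$j<l$. In Section 4 we turn to enlargements, and show that (B) also holds for
the gradient of the barrier $-\log\det$.

\section{Envelopes of Fixed Points}

We begin with a variant of Svaiter's theorem in which upper bounds are
prescribed on a set.

\begin{proposition}\label{pr:ext}
Let $h\in\ch_a(T)$ and $S\subseteq Z$. Suppose that $\tau:S\to\R$ satisfies
$\tau\geq\J h$ on $S$ and $\tau(z)+\tau(w)\geq\Phi(z,w)$ for all $z,w\in S$.
Then some $g\in\cf(T)$ satisfies $\J h\leq g\leq h$ on $Z$ and $g\leq\tau$ on
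$S$.
\end{proposition}
\begin{proof}
Let $m=\min\{h,\tau\}$ on $S$ and $m=h$ elsewhere. The hypotheses give
$m(z)+m(w)\geq\Phi(z,w)$ for all $z,w$, that is, $m\geq\J m$. The function
$h_1=\J^2m$ is convex and lower semicontinuous, and
\[ m\geq h_1\geq\J m=\J h_1. \]
Since $m$ is finite on $T$, $h_1$ never equals $-\infty$, so
$h_1\geq\J h_1$ implies $h_1\geq\pi$. As $h_1\leq h$, we get
$h_1\in\ch_a(T)$. Take a fixed point $g\leq h_1$. Then $g\leq m\leq h$, and
$g=\J g\geq\J h$.
\end{proof}

Let $\Gamma(T)$ be the graph on $\dom\varphi_T$ in which $z$ and $w$ are
adjacent when
\[ \varphi_T(z)+\varphi_T(w)<\Phi(z,w),\quad\text{that is,}\quad
   e_T(z)+e_T(w)<-\pi(z-w). \]
It has no loops, and the points of $T$ are isolated in it. Denote its
chromatic number, a cardinal, by $\chi(T)$.

\begin{theorem}\label{th:env}
\begin{enumerate}
\item For every $h\in\ch_a(T)$ there is a family $(g_r)$ of at most $\chi(T)$
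 fixed points with $\J h=\min_r g_r$ and $\J^2h=\sup_r g_r$.
\item $\chi(T)$ is the least number of fixed points whose pointwise minimum
 is $\varphi_T$.
\item If $X^*$ is separable, then $\chi(T)$ is at most countable.
\item Some $g\in\cf(T)$ satisfies $g-\pi\leq2e_T$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $S_r$ be the classes of a proper colouring of $\Gamma(T)$. Since
$\J h\geq\varphi_T$, Proposition \ref{pr:ext} applies to
$S=S_r\cap\dom\J h$ and $\tau=\J h$. It yields $g_r\geq\J h$, with equality on
$S$. Hence $\J h=\min_r g_r$, and conjugation gives the other formula.

2. Item 1 with $h=\sigma_T$ shows that $\chi(T)$ fixed points suffice.
Conversely, if $\varphi_T=\min_r g_r$, colour each vertex with an index
attaining the minimum. This colouring is proper by \eqref{eq:add}.

3. The function $\varphi_T(z)+\varphi_T(w)-\Phi(z,w)$ is lower semicontinuous,
and positive at $(z,z)$ for $z\notin T$. So each $z\notin T$ has a
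neighbourhood containing no edge. Countably many of these cover $Z\setminus T$.

4. The inequality $\varphi_T(z)+\varphi_T(w)\geq2\pi((z+w)/2)$, which follows
from convexity, can be written as $2e_T(z)+2e_T(w)\geq-\pi(z-w)$
(compare \cite{bs99}). Apply Proposition \ref{pr:ext} with $h=\sigma_T$,
$S=\dom\varphi_T$ and $\tau=\pi+2e_T$.
\end{proof}

In particular the fixed point is unique if and only if
$\varphi_T=\J\varphi_T$.

Now let $X=\R^n$. In the coordinates $u=(x+x^*)/2$, $v=(x-x^*)/2$ we have
$\pi=|u|^2-|v|^2$. By Minty's theorem, $T$ is the graph $v=R(u)$ of a
nonexpansive map $R:\R^n\to\R^n$. Let $k\in[0,1]$ be the Lipschitz constant
of $R$, which is also that of the reflected resolvent $2(I+T)^{-1}-I$. Then
$k<1$ exactly when $T$ is Lipschitz and strongly monotone.

For $\gamma\in[0,1]$ let $b_n(\gamma)$ be the least number of classes in a
partition of the unit sphere of $\R^n$ such that
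$\la\omega,\omega'\ra\geq\gamma$ whenever $\omega,\omega'$ are in one class.
It is finite for $\gamma<1$, and $b_1(\gamma)=2$ for all $\gamma$.

\begin{theorem}\label{th:fin}
Let $X=\R^n$. Then $\chi(T)\leq b_n(k^2)$; in particular $\chi(T)\leq2$ if
$n=1$. If $k<1$, then $\chi(T)\geq b_n(0)$, with equality when $T$ is affine.
\end{theorem}
\begin{proof}
In the coordinates $(u,v)$, write two points outside $T$ as
\[ z=(u,R(u)+s\omega),\qquad z'=(u',R(u')+s'\omega'), \]
with $s,s'>0$ and $|\omega|=|\omega'|=1$. For the upper bound it suffices to
show that they are not adjacent if $\gamma:=\la\omega,\omega'\ra\geq k^2$. Put
\[ \Delta=R(u)-R(u'),\quad\rho=|u-u'|^2-|\Delta|^2,\quad
 \alpha=\la\Delta,\omega\ra,\quad\alpha'=-\la\Delta,\omega'\ra. \]
Taking $w=(u,R(u))$ and $w=(u',R(u'))$ in \eqref{eq:gap}, we get
\[ e_T(z)\geq s^2+\max\{0,2s\alpha-\rho\},\qquad
   e_T(z')\geq s'^2+\max\{0,2s'\alpha'-\rho\}. \]
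On the other hand,
\[ -\pi(z-z')=s^2+s'^2+2s\alpha+2s'\alpha'-2ss'\gamma-\rho. \]
Suppose that $z$ and $z'$ are adjacent. Comparing these formulas gives
\[ \alpha'>s\gamma,\qquad\alpha>s'\gamma,\qquad
 \rho<2s\alpha+2s'\alpha'-2ss'\gamma. \]
Multiply the last inequality by $\gamma\geq0$ and use the first two:
\[ \gamma\rho\leq2\alpha\alpha'-2(\alpha-s'\gamma)(\alpha'-s\gamma)
 <2\alpha\alpha'\leq\tfrac12\la\Delta,\omega-\omega'\ra^2
 \leq(1-\gamma)|\Delta|^2. \]
Thus $\gamma|u-u'|^2<|\Delta|^2\leq k^2|u-u'|^2$, a contradiction.

Now let $k<1$, so that $\pi(w-w')\geq\mu|w-w'|^2$ on $T$ for some $\mu>0$. By
Rademacher's theorem $T$ has a tangent space at some point $p$. Its
$\Phi$-orthogonal complement $V$ has dimension $n$, and $-\Phi$ is an inner
product on $V$. For $\nu\in V$ and $t>0$,
\[ e_T(p+t\nu)=-t^2\pi(\nu)+\sup_{w\in T}\,[\,t\Phi(\nu,w-p)-\pi(w-p)\,]. \]
The bracket is positive only if $|w-p|=O(t)$, and there it is at most
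$o(t^2)$, because $\Phi(\nu,w-p)=o(|w-p|)$. Hence
\[ e_T(p+t\nu)+e_T(p+t\nu')+\pi(t\nu-t\nu')=-t^2\Phi(\nu,\nu')+o(t^2). \]
The graph joining unit vectors of $V$ with negative inner product has
chromatic number $b_n(0)$. By the de Bruijn--Erd\H{o}s theorem \cite{dbe}, so
does one of its finite subgraphs. For small $t$, the map $\nu\mapsto p+t\nu$
embeds this subgraph in $\Gamma(T)$.

If $T$ is affine, every point is $z=p+\nu$ with $p\in T$ and $\nu\in V$, and
$e_T(z)=-\pi(\nu)$. Then
$e_T(z)+e_T(z')+\pi(z-z')=\pi(p-p')-\Phi(\nu,\nu')$. So a colouring by the
direction of $\nu$ uses only $b_n(0)$ colours.
\end{proof}

Therefore, on the line, every additive representation is the maximum of two
fixed points. For $\sigma_T$ with $T$ the identity, these are the function
of \cite[Theorem 4.2]{bwy} built on a half-line and its mirror image. We also note
that $b_2(0)=4$, and that $b_n(0)^{1/n}\to\sqrt2$ by the isodiametric
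inequality on the sphere \cite{iso} and Rogers' covering theorem
\cite{rogers}.

\section{Proof of the Main Theorem}

We shall use Ramsey's theorem: if the pairs $i<j$ of positive integers are
coloured with finitely many colours, then all pairs from some infinite set
have the same colour.

\begin{proposition}\label{pr:ramsey}
Let $\lambda>0$ and let $z_{ij}\in Z$ be given for $i<j$. Suppose that for
every $\delta>0$, every infinite set of positive integers contains $i<j<l$ with
\[ e_T(z_{ij})\leq\lambda+\delta,\qquad e_T(z_{jl})\leq\lambda+\delta,\qquad
 \pi(z_{ij}-z_{jl})\leq-4\lambda+\delta. \]
Then $T$ has property {\rm(B)}.
\end{proposition}
\begin{proof}
Let $\min_r g_r-\pi\leq c\,e_T$. Colour $(i,j)$ with an index attaining the
minimum at $z_{ij}$, and take $i<j<l$ as above in an infinite set of one
colour $r$. Applying \eqref{eq:add} to $g_r$ gives
$2c(\lambda+\delta)\geq4\lambda-\delta$. Let $\delta\to0$.
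\end{proof}

We now build the example. Let $n\geq2$ and
\[ P:=\{y\in\R^n\,|\,y_1^2+\dots+y_{n-1}^2\leq y_n\leq1\}. \]
For $i\geq1$ put $a_i=100^{-i}$ and
\[ p_i:=(a_i,0,\dots,0,a_i^2),\qquad p_i^*:=(2/a_i,0,\dots,0,-1/a_i^2),\qquad
 \ell_i(y):=\la y,p_i^*\ra. \]
On $P$ we have $\ell_i(y)\leq1-(1-y_1/a_i)^2$. Hence the maximum of $\ell_i$
on $P$ is $1$, attained only at $p_i$, and
\begin{equation}\label{eq:cap}
 D_i:=\{y\in P\,|\,\ell_i(y)\geq1/4\}\subseteq\{y\,|\,a_i/8<y_1<2a_i\}.
\end{equation}
In particular, the caps $D_i$ are pairwise disjoint. With
$\eta_{ij}:=a_j/a_i$ we also have
\begin{equation}\label{eq:eta}
 0<\ell_i(p_j)<2\eta_{ij}\qquad(i<j).
\end{equation}
Let $\psi(t)=t^2/2-1/32$ for $t\geq1/4$ and $\psi(t)=0$ otherwise. Define
\[ f:=\delta_P+\sum_{i\geq1}\psi\circ\ell_i,\qquad T_0:=\partial f. \]
The function $f$ is nonnegative, convex and lower semicontinuous, and
$f(0)=0$. So $T_0$ is maximal monotone and contains $(0,0)$, whence
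$\varphi_{T_0}\geq0$.

At each $y\in P$ at most one term of the series is nonzero, and a subgradient
of that term (or $0$) belongs to $T_0(y)$. Adding to it a normal vector to
$P$ at $y$ gives another element of $T_0(y)$. Since $P$ is compact, every
vector is normal to $P$ somewhere. It follows that
\begin{equation}\label{eq:dom}
 \dom\varphi_{T_0}\subseteq P\times\R^n=\overline{\mathrm{conv}}\,T_0.
\end{equation}

\begin{proposition}\label{pr:est}
For $i<j$, $\ \varphi_{T_0}(p_j,p_i^*)\leq\frac14+4\eta_{ij}$.
\end{proposition}
\begin{proof}
Take $(y,y^*)\in T_0$. We must bound $\ell_i(y)+\la p_j-y,y^*\ra$, and the
second term is at most the directional derivative $f'(y;p_j-y)$. For $m\neq j$
the convex function $\psi\circ\ell_m$ is nonnegative and vanishes at $p_j$,
so it does not increase along the segment from $y$ to $p_j$. Any of these
terms may therefore be dropped in an upper estimate of the derivative.

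Suppose that $y\in D_j$ and put $t=\ell_j(y)\in[1/4,1]$. Keeping only the term
$m=j$ gives $f'(y;p_j-y)\leq t(1-t)\leq1/4$. By \eqref{eq:cap},
$\ell_i(y)\leq2y_1/a_i\leq4\eta_{ij}$, as required.

Suppose that $y\notin D_j$, so the term $m=j$ vanishes near $y$, and put
$t=\ell_i(y)$. If $t\leq1/4$, the bound follows from $f'(y;p_j-y)\leq0$. If
$t>1/4$, keep the term $m=i$ and use \eqref{eq:eta}:
\[ t+f'(y;p_j-y)\leq t+t(2\eta_{ij}-t)\leq\tfrac14(1+2\eta_{ij})^2
 \leq\tfrac14+4\eta_{ij}. \qedhere \]
\end{proof}

\begin{proposition}\label{pr:AB}
$T_0$ has properties {\rm(A)} and {\rm(B)}.
\end{proposition}
\begin{proof}
Let $z_{ij}=(p_j,p_i^*)$. By \eqref{eq:eta} and Proposition \ref{pr:est},
$e_{T_0}(z_{ij})\leq1/4+4\eta_{ij}$, and for $i<j<l$,
\[ \pi(z_{ij}-z_{jl})=\ell_i(p_j)-\ell_i(p_l)+\ell_j(p_l)-1
 \leq-1+2\eta_{ij}+2\eta_{jl}. \]
In any infinite set we can make $\eta_{ij}$ and $\eta_{jl}$ as small as we
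like. So (B) follows from Proposition \ref{pr:ramsey} with $\lambda=1/4$.

To prove (A), suppose that $\sigma_{T_0}=\max_{r\leq N}g_r$ with
$g_r\in\cf(T_0)$. We claim that for each $i<j$ there are an index $r$ and a
vector $x_{ij}^*$ such that
\begin{equation}\label{eq:claim}
 0\leq t_{ij}:=g_r(p_j,x^*_{ij})\leq\tfrac12\la p_i,x_{ij}^*\ra-\tfrac15.
\end{equation}
Put $y=p_i/2$, an interior point of $P$, and $\zeta_m=(y,mp_j^*)$. By
Proposition \ref{pr:est},
\[ \sigma_{T_0}(\zeta_m)\geq\Phi(\zeta_m,z_{ij})-\varphi_{T_0}(z_{ij})
 \geq m+\tfrac12-\tfrac14-\tfrac4{100}>m+\tfrac15. \]
Choose $r$ with $g_r(\zeta_m)>m+1/5$ for infinitely many $m$. For these $m$,
since $g_r=\J g_r$, there is $(x_m,x_m^*)$ with
\begin{equation}\label{eq:pen}
 g_r(x_m,x_m^*)+m(1-\ell_j(x_m))<\la y,x_m^*\ra-\tfrac15,
\end{equation}
and $x_m\in P$ by \eqref{eq:dom}. The operator $T_0$ is bounded on a closed
ball of some radius $\delta>0$ about $y$. Using the points of $T_0$ over this
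ball in the definition of $\varphi_{T_0}$, we find $C$ such that
\[ g_r(x,x^*)\geq\varphi_{T_0}(x,x^*)\geq\la y,x^*\ra+\delta|x^*|-C
 \qquad\forall(x,x^*)\in P\times\R^n. \]
Then \eqref{eq:pen} gives $\delta|x_m^*|+m(1-\ell_j(x_m))\leq C$, and both
terms are nonnegative. Hence $x_m\to p_j$, and $(x_m^*)$ has a cluster point
$x_{ij}^*$. Lower semicontinuity in \eqref{eq:pen}, together with
$\varphi_{T_0}\geq0$, proves \eqref{eq:claim}.

By Ramsey's theorem, the same $r$ serves all pairs from an infinite set $I$.
For $i<j<l$ in $I$, additivity of $g_r$ and \eqref{eq:claim} yield
\[ t_{ij}+t_{jl}\geq\la p_l,x_{ij}^*\ra+\la p_j,x_{jl}^*\ra
 \geq\la p_l,x_{ij}^*\ra+2t_{jl}+\tfrac25. \]
Since $p_l\to0$, for each $i<j$ in $I$ we can choose $l>j$ in $I$ with
$t_{jl}\leq t_{ij}-1/5$. Repeating this step contradicts $t_{ij}\geq0$.
\end{proof}

Next we show that this behaviour is typical. Let $\cm$ be either the set of
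all maximal monotone operators on $\R^n$, or its closed subset formed by the
subdifferentials, with the topology of graphical convergence. This is the
topology of locally uniform convergence of the resolvents, so $\cm$ is
completely metrizable \cite[12.32]{rw}. We need four facts from
\cite[7.6, 7.17, 11.34, 12.35]{rw}. The first is that every sequence of
functions has an epi-convergent subsequence. The other three concern proper
lower semicontinuous convex functions which epi-converge to a proper limit:
they converge pointwise on the interior of the domain of the limit, their
conjugates epi-converge to its conjugate, and their subdifferentials converge
graphically to its subdifferential.

For $N\geq1$ and $1\leq c<2$, let $\mathcal B_{N,c}$ be the set of $T\in\cm$
for which some $g_1,\dots,g_N\in\cf(T)$ satisfy
\begin{equation}\label{eq:alt}
 \max_r g_r=\sigma_T\qquad\text{or}\qquad\min_r g_r-\pi\leq c\,e_T.
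\end{equation}

\begin{proposition}\label{pr:closed}
$T_0$ is not in the closure of $\mathcal B_{N,c}$.
\end{proposition}
\begin{proof}
Suppose that $T_m\to T_0$ and that $g_1^m,\dots,g_N^m\in\cf(T_m)$ satisfy the
same alternative of \eqref{eq:alt} for all $m$. We may assume that each
$g_r^m$ epi-converges to some $g_r$. The limit is convex and lower
semicontinuous, majorizes $\pi$, and equals $\pi$ on $T_0$. By continuity of
conjugation, $g_r\in\cf(T_0)$.

Let $G=\mathrm{int}\,P\times\R^n$. By \eqref{eq:dom}, $G$ is the interior of
both $\mathrm{conv}\,T_0$ and $\dom\varphi_{T_0}$. In particular $g_r$ is
finite on $G$, and $g_r^m\to g_r$ pointwise there.

Take $z\in G$. It is interior to the convex hull of finitely many points of
$T_0$, and these are limits of points of $T_m$. Hence
$\varphi_{T_m}\leq\sigma_{T_m}\leq C$ on a fixed ball about $z$, for large
$m$. Choose $w_m\in T_m$ with
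\[ \Phi(z,w_m)-\pi(w_m)\geq\varphi_{T_m}(z)-1/m\geq\pi(z)-1. \]
The affine functions $\Phi(\cdot,w_m)-\pi(w_m)$ are at most $C$ on that ball.
So $(w_m)$ is bounded, and its cluster points lie in $T_0$. Therefore
\[ \limsup_m\varphi_{T_m}(z)\leq\varphi_{T_0}(z)\qquad\forall z\in G. \]
Consequently, for every $\zeta$,
\[ \liminf_m\sigma_{T_m}(\zeta)\geq\sup_{z\in G}\,\Phi(\zeta,z)-\varphi_{T_0}(z)
 =\sigma_{T_0}(\zeta). \]
Since also $g_r\leq\sigma_{T_0}$, the alternative in question holds for $T_0$
and $g_1,\dots,g_N$ on $G$. It extends to $P\times\R^n$, because a lower
semicontinuous convex function is continuous, as an extended-valued function,
along each segment starting in its domain. Outside $P\times\R^n$ both sides
are $+\infty$. This contradicts Proposition \ref{pr:AB}.
\end{proof}

\begin{theorem}\label{th:main}
On every real Banach space of dimension at least $2$ there is a
subdifferential with properties {\rm(A)} and {\rm(B)}. On $\R^n$, $n\geq2$,
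the operators with both properties contain a dense $G_\delta$ subset of the
space of maximal monotone operators, and a dense $G_\delta$ subset of the
space of subdifferentials.
\end{theorem}
\begin{proof}
Write $X=\R^2\oplus X_1$ with $X_1$ closed, and let $T$ be the product of the
planar operator $T_0$ and the zero operator on $X_1$. It is a subdifferential.
The functions $\varphi_T$ and $\sigma_T$ are obtained from $\varphi_{T_0}$ and
$\sigma_{T_0}$ by adding the indicator function of $\{x_1^*=0\}$. Any
$g\in\cf(T)$ is thus infinite where $x_1^*\neq0$, so $g=\J g$ does not depend
on $x_1$. Hence $g$ arises in the same way from a member of $\cf(T_0)$, and
$T$ inherits (A) and (B).

Now let $X=\R^n$, and let $\mathcal U$ be the complement in $\cm$ of the
closure of $\mathcal B_{N,c}$. By Baire's theorem, applied to all $N$ and all
rational $c\in[1,2)$, it is enough to prove that $\mathcal U$ is dense.

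A change of variables $\Lambda(x,x^*)=(\alpha x,\beta x^*+x_0^*)$, with
$\alpha,\beta>0$, induces a homeomorphism of $\cm$ and multiplies $\pi(z-w)$
by $\alpha\beta$. Since
\[ (\J h-\pi)(z)=\sup_w\;-\pi(z-w)-(h-\pi)(w), \]
replacing $h-\pi$ by $\alpha\beta\,(h-\pi)\circ\Lambda^{-1}$ commutes with
$\J$. It carries $\varphi_T$, $\sigma_T=\J\varphi_T$ and $\cf(T)$ to the
corresponding objects for $\Lambda T$. So $\mathcal U$ is invariant under
these changes of variables.

Let $B_m$ be the closed ball of radius $m$ about the origin. The functions
$(f^*+\delta_{B_m}+|\cdot|^2/2m)^*$ increase to $f$, hence epi-converge to
it, and their gradients are continuous and bounded. By Proposition
\ref{pr:closed}, one of these gradients, say $S$, belongs to $\mathcal U$.

Take an everywhere defined Lipschitz operator $T\in\cm$. Such operators are
dense, by Yosida regularization. Define
\[ T_\beta(x):=T(x)+\beta S(x/\beta^2). \]
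Then $T_\beta\in\cm$, and $T_\beta\to T$ uniformly as $\beta\to0$. A change of
variables as above turns $T_\beta$ into
\[ x\mapsto S(x)+\beta^{-1}\bigl(T(\beta^2x)-T(0)\bigr), \]
which tends to $S$ locally uniformly. Thus $T_\beta\in\mathcal U$ for small
$\beta$, and $\mathcal U$ is dense.
\end{proof}

By Theorem \ref{th:env}, the constant $2$ in (B) cannot be increased for any
operator. By Theorem \ref{th:fin}, the restriction $\dim X\geq2$ is necessary.
Moreover, the operators with $k<1$ are dense, so they meet each open set
$\mathcal U$ above. Hence for $n\geq2$ the upper bound of Theorem
\ref{th:fin} cannot be replaced by one independent of $k$. We have not
determined how fast the largest value of $\chi(T)$ grows as $k\to1$.

\section{Application}

Each $h\in\ch(T)$ defines an enlargement of $T$,
\[ E_h(\ve,x):=\{x^*\in X^*\,|\,h(x,x^*)\leq\la x,x^*\ra+\ve\},\qquad\ve\geq0. \]
These are exactly the closed, nondecreasing enlargements obeying the
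transportation formula \cite{bs02}. The biggest one, given by $\varphi_T$, is
the enlargement $T^\ve$ of \cite{bis,bs99}. By \eqref{eq:add}, $h\in\ch_a(T)$
if and only if $E_h$ is additive, meaning that
\[ x^*\in E_h(\ve,x),\ y^*\in E_h(\ve',y)\ \Longrightarrow\
 \la x-y,x^*-y^*\ra\geq-(\ve+\ve'). \]
The fixed points give the maximal additive enlargements \cite{sv03}, of which
the $\ve$-subdifferential is the model.

Let $h_1,\dots,h_N\in\ch_a(T)$ and $c\geq1$. Taking $\ve=e_T(x,x^*)$, we see
that
\begin{equation}\label{eq:cover}
 T^\ve(x)\subseteq\bigcup_{r\leq N}E_{h_r}(c\ve,x)
 \qquad\forall x\in X,\ \ve\geq0
\end{equation}
is equivalent to $\min_r h_r-\pi\leq c\,e_T$. This inequality persists when
each $h_r$ is replaced by a fixed point below it. Our results can therefore be
read as follows.
\begin{itemize}
\item For every $T$, \eqref{eq:cover} can be achieved with $N=1$ and $c=2$.
\item It can be achieved with $c=1$ exactly when $N\geq\chi(T)$. Two additive
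 enlargements suffice on the line. An affine, strongly monotone operator on
 $\R^n$ needs exactly $b_n(0)=(\sqrt2+o(1))^n$ of them.
\item For the generic operator on $\R^n$, $n\geq2$, it cannot be achieved with
 any $c<2$, however large $N$ is.
\end{itemize}

The last situation also occurs for a familiar operator, the gradient of the
standard barrier of semidefinite programming.

\begin{proposition}
Let $X$ be the space of real symmetric $d\times d$ matrices, $d\geq2$, with
the trace inner product, and let $T=\partial(-\log\det)$. Then $T$ has property
{\rm(B)}. Hence \eqref{eq:cover} fails for every finite family of additive
enlargements and every $c<2$.
\end{proposition}
\begin{proof}
The graph of $T$ consists of the pairs $(Y,-Y^{-1})$ with $Y$ positive
definite. Let $\Pi$ be the orthogonal projection onto the last $d-2$
coordinates. For vectors $a,b$ supported in the first two coordinates, with
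$\la a,b\ra=2$, put
\[ z(a,b):=(aa^{\top}+\Pi,\,-bb^{\top}-\Pi). \]
Use the inequality $\la\xi,Y^{-1}\xi\ra+\la\xi',Y\xi'\ra\geq2\la\xi,\xi'\ra$
for the pair $a,b$, and for each of the last $d-2$ basis vectors paired with
itself. This gives
\[ \varphi_T(z(a,b))=\sup_Y\;d-\la aa^{\top}+\Pi,Y^{-1}\ra
 -\la bb^{\top}+\Pi,Y\ra\leq d-4-2(d-2)=-d. \]
Since $\pi(z(a,b))=-d-2$, we get $e_T(z(a,b))\leq2$. Also,
\[ \pi\bigl(z(a,b)-z(a',b')\bigr)=-8+\la a,b'\ra^2+\la a',b\ra^2. \]
For $i<j$ take
\[ a_{ij}=2^{-j}(1,j),\qquad b_{ij}=\frac{2^{j+1}}{j-i}\,(-i,1),\qquad
 z_{ij}=z(a_{ij},b_{ij}). \]
Then $\la a_{ij},b_{ij}\ra=2$ and $\la a_{ij},b_{jl}\ra=0$, while
$\la a_{jl},b_{ij}\ra\to0$ as $l\to\infty$. Thus Proposition \ref{pr:ramsey}
applies with $\lambda=2$.
\end{proof}

\end{document}
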